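\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\tr}{^{\rm t}}
\newcommand{\hs}{\widehat s}
\newcommand{\hJ}{\widehat J}
\newcommand{\hP}{\widehat P}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,{\rm d}}

\title{\Large\bf Moment-based inference in polynomial time for regular multivariate Pearson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
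\noindent
We study distributions on $\R^d$ that satisfy a Stein-type covariance identity whose matrix coefficient $q$ and vector coefficient $b$ are unknown polynomials of fixed degree. A method of moments whose test functions depend on the current estimate is shown to recover the score in polynomial time, on any bounded region where $q$ is well conditioned. Suppose also that the unknown support is convex, that polynomial bounds hold for $q^{-1}$ and for the mass near the boundary and at infinity, and that a Poincar\'e-type inequality holds. Then the method yields a sampler within total variation distance $\eps$ of the population, in time polynomial in $d$, $1/\eps$ and a condition number. Convexity cannot be dropped for procedures based on approximate expectations. A discrete version, under conditioning and mixing assumptions, is also given.
\end{abstract}

\noindent{\footnotesize{\sc Mathematics Subject Classification:} 62H12, 62E10, 68Q32.}

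\section{Introduction}

Let $X$ be a random vector (r.v.) in $\R^d$ with law $P$, and let $k\ge1$. We call $X$ \emph{Pearson of order $k$} if there are a $d\times d$ matrix $q$ and a vector $b$, with polynomial entries of degree at most $k$, such that
\begin{equation}\label{stein}
\E\big[b(X)g(X)\big]=\E\big[q(X)\nabla g(X)\big]\quad\text{for all } g\in C_c^\infty(\R^d).
\end{equation}
We scale $(q,b)$ so that all coefficients lie in $[-1,1]$. The test functions need not vanish on the boundary of the support. By dominated convergence, (\ref{stein}) extends to Schwartz functions.

\begin{rem}\label{density}
Put $\ell_i=-b_i-\sum_j\partial_jq_{ij}$ and $s=q^{-1}\ell$. In the sense of distributions, (\ref{stein}) reads $q\nabla P=\ell P$. On $\{\det q\ne0\}$ we thus have $\operatorname{div}(\nabla P-sP)=0$, so by elliptic regularity $P$ has there a smooth density $f$, and $\nabla f=sf$. We call $s$ the \emph{score}. Along any segment $[x,x+v]$ in this set,
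\begin{equation}\label{line}
f(x+v)=f(x)\exp\int_0^1v\cdot s(x+uv)\d u.
\end{equation}
\end{rem}

When $d=1$, $b(x)=x-\mu$ and $q$ is quadratic, (\ref{stein}) describes Pearson's quadratic subfamily. Afendras \cite{Af} inserted three polynomial test functions into this identity and obtained estimators of $q$ from four sample moments. Since $\mu$ and $q$ determine the law, this fits the distribution with no knowledge of its type or its support.

In higher dimensions (\ref{stein}) holds for the normal, Student, Dirichlet, Wishart and matrix beta laws, for their products and affine images, and for their tilts by exponentials of polynomials. Three obstacles stand in the way of a type-free fit. First, $q$ is no longer unique, and the possible types are intricate already for $d=2$ (see \cite{BOZ}). Second, the score is a rational function whose degree may grow with $d$. Third, the score need not reveal the support: it vanishes for the uniform law on a simplex, a parallelepiped or a matrix interval.

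We show that the identity nevertheless suffices for estimation in polynomial time. Let $J$ be the interior of the support of $X$, and put
\[
G_t=\{x:|x|\le t,\ \|q(x)^{-1}\|\le t\},\qquad
J_t=\{x:|x|\le t,\ \operatorname{dist}(x,\R^d\setminus J)\ge1/t\}.
\]
Note that $x\in J_t$ and $|y-x|\le1/(2t)$ imply $y\in J_{2t}$, for $t\ge1$.

\begin{defi}
Let $\kappa\ge2$ and $r\ge1$. A Pearson r.v.\ is \emph{$(\kappa,r)$-regular} if the following hold for all $t\ge\kappa$.
\begin{itemize}
\item[(R1)] $J$ is convex (and hence so is $J_t$).
\item[(R2)] $\PP(X\notin J_t)\le t^{-1/r}$, and $\|q^{-1}\|\le t^r$ on $J_t$.
\item[(R3)] There is a function $0\le w\le\one_{J_t}$ with $\E w(X)\ge1-t^{-1/r}$ and
\[
\inf_c\E\big[(g(X)-c)^2w(X)\big]\le t^r\,\E\big[|\nabla g(X)|^2;X\in J_t\big],\qquad g\in C^1(\R^d).
\]
\end{itemize}
\end{defi}

\noindent
These conditions correspond to three properties of the quadratic subfamily: the support is an interval, $q$ is positive inside it, and a Poincar\'e-type variance bound holds. For a log-concave law with controlled mean and covariance, only the bound on $q^{-1}$ has to be checked (Lemma \ref{logconcave}).

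Our main result is Theorem \ref{main}: \emph{for fixed $k$ and $r$, every $(\kappa,r)$-regular Pearson law of order $k$ can be estimated to total variation distance $\eps$ with a number of observations and operations polynomial in $d$, $\kappa$ and $1/\eps$.} The procedure is given only $k,r,\kappa,\eps$ and the sample. The proof passes through an estimator of the score on $G_t$, which needs no regularity (Theorem \ref{score}), and an estimator of the support (Theorem \ref{support}). Theorem \ref{lower} shows that without (R1) no procedure based on polynomially many approximate expectations can succeed. Our estimate is a sampling algorithm and need not itself be Pearson. The exponents are large and we do not optimize them.

Stein's method of moments has been developed for many families of known type; see Ebner et al.\ \cite{EFGPS}. Score matching \cite{Hy} has polynomial guarantees for exponential families with a polynomial exponent \cite{PRSLMR}, which is the case $q=I$. For unknown supports, Lasserre and Putinar \cite{LP} recover an algebraic boundary from exact moments whose order grows with its degree. The closest work is that of V\'ari-Kakas and Wiedmer \cite{VW}, which follows \cite{LMZ}. They estimate the parameters of a truncated normal law in time $d^{O(k)}/\eps^2$ when the truncation set has constant mass and a polynomial of degree $k$ vanishes on its boundary. In our terms, $q$ is that polynomial times $I$. They need no convexity, and they do not estimate the set. A full matrix $q$ allows boundaries whose degree grows with $d$. Among such models, parallelepipeds \cite{FJK} and simplices \cite{AGR} were treated by methods specific to each. We know of no earlier polynomial-time result for a general matrix $q$.

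Throughout, $C$ denotes a constant that depends only on $k$ and $r$ and may change from line to line. We count arithmetic operations on real numbers, and draws from standard univariate laws, at unit cost. The \emph{cost} of an estimator bounds the sample size, the time to construct it, and the time to evaluate it at a point (for a law, the expected time to draw from it).

\section{Moment Estimators}\label{sec2}

We start with a regression problem. Let $(Y,W)$ be a r.v.\ in $\R^d\times\R^N$ with $\E|W|^2\le N$, and let $m(y)=\E(W\,|\,Y=y)$. A \emph{rule} $\psi$ assigns to each bounded Borel function $h:\R^d\to\R^N$ a Borel function $\psi[h]:\R^d\to\R^N$ with $|\psi[h]|\le1$. Given rules $\psi_1,\dots,\psi_p$, we seek an approximate solution $h$ of the moment equations
\[
c_j(h):=\E\big[(W-h(Y))\cdot\psi_j[h](Y)\big]=0,\qquad j=1,\dots,p.
\]

\noindent{\bf Procedure.} Fix $\eta\in(0,1)$, put $n_0=\lfloor N/\eta^2\rfloor+1$, and start from $h=0$. In each round, estimate all the $c_j(h)$ by sample means $\widehat c_j$ over $\lceil pn_0N/\eta^3\rceil$ fresh observations. Stop if all $|\widehat c_j|\le2\eta$. Otherwise take the first $j$ with $|\widehat c_j|>2\eta$ and replace $h$ by $h+\eta\operatorname{sgn}(\widehat c_j)\psi_j[h]$. Stop in any case after $n_0$ rounds. The output satisfies $|h|\le n_0\eta$.
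\medskip

The next lemma is the standard potential argument of boosting and multicalibration (cf.\ \cite{HKRR,KS,TTV}).

\begin{lem}\label{boost}
With probability at least $1-\eta$, the output satisfies
\begin{equation}\label{solved}
\E|W-h(Y)|^2\le N\qquad\text{and}\qquad\max_j|c_j(h)|\le3\eta.
\end{equation}
\end{lem}

\begin{proof}
Call a round accurate if $|\widehat c_j-c_j(h)|\le\eta$ for all $j$. If $\E|W-h(Y)|^2\le N$ at the start of a round, Chebyshev's inequality shows that the round is inaccurate with probability at most $\eta/n_0$. An update in an accurate round lowers $\E|W-h(Y)|^2$ by at least $2\eta^2-\eta^2$. Hence, with probability at least $1-\eta$, all rounds are accurate and there are fewer than $n_0$ updates. The last round then gives (\ref{solved}).
\end{proof}

For $v\in\R^N$ write $v_0=1$ and $\bar v=(v_0,v)$. The \emph{polynomial rules of radius $t\ge1$} are
\[
\psi_{\alpha,i,j}[h](y)=\one_{\{|y|\le t\}}\frac{(y/t)^\alpha h_j(y)}{1+|h(y)|^2}\,e_i,
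\qquad|\alpha|\le2k,\quad1\le i\le N,\quad0\le j\le N.
\]
They force $h$ to obey every linear system with polynomial coefficients that $m$ obeys, although no such system is ever computed.

\begin{lem}\label{relation}
Let $A(y)$ be a matrix with $N+1$ columns and polynomial entries of degree at most $k$, and let $\|A\|_1$ be the sum of the absolute values of all its coefficients. Suppose $A(Y)\bar m(Y)=0$ a.s. If {\rm(\ref{solved})} holds for the polynomial rules of radius $t$, then
\[
\E\big[|A(Y)\bar h(Y)|;|Y|\le t\big]\le\|A\|_1t^k\sqrt{15N\eta}.
\]
\end{lem}

\begin{proof}
Let $A_*$ be $A$ without its first column, so that $A\bar h=A_*(h-m)$. The function
\[
\psi=\one_{\{|y|\le t\}}A_*\tr A\bar h\big/(1+|h|^2)
\]
is a linear combination of the $\psi_{\alpha,i,j}[h]$, with coefficients of total absolute value at most $\|A\|_1^2t^{2k}$. Therefore
\[
\E\Big[\frac{|A(Y)\bar h(Y)|^2}{1+|h(Y)|^2};|Y|\le t\Big]=\E\big[(h(Y)-W)\cdot\psi(Y)\big]\le3\|A\|_1^2t^{2k}\eta.
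\]
Since $\E(1+|h(Y)|^2)\le1+4N\le5N$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now return to (\ref{stein}). Let $0<\sigma\le1$, let $Z$ be standard normal and independent of $X$, and let $H_\alpha$ be the orthonormal Hermite polynomials. Put
\[
Y=X+\sigma Z,\qquad W=\big(H_\alpha(Z)\big)_{1\le|\alpha|\le2k+1}.
\]
Then $\E|W|^2=N\le(d+1)^{2k+1}$. The density of $Y$ is $F(y)=\E\phi_\sigma(y-X)$, where $\phi_\sigma$ is the density of $\sigma Z$. Let $v^{(1)}\in\R^d$ consist of the coordinates of $v\in\R^N$ with $|\alpha|=1$. Differentiating $F$ gives the denoising formula (cf.\ \cite{Vi})
\[
\nabla\log F=-m^{(1)}/\sigma,\qquad\text{and accordingly we set}\qquad\hs=-h^{(1)}/\sigma.
\]
The higher Hermite coordinates are included because they turn (\ref{stein}) into an exact linear system for $m$.

\begin{lem}\label{hermite}
There is a matrix $A$ as in Lemma {\rm\ref{relation}}, with $\|A\|_1\le(2d)^C$ and $A\bar m\equiv0$, such that for all $t\ge2$, $y\in G_t$ and $v\in\R^N$,
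\begin{equation}\label{point}
\big|v^{(1)}/\sigma+s(y)\big|\le(dt)^C\big(\sigma^{-1}|A(y)\bar v|+\sigma|\bar v|\big).
\end{equation}
\end{lem}

\begin{proof}
Let $|\beta|\le k$ and $H_\beta^+=(\sqrt{\beta_i+1}\,H_{\beta+e_i})_{i\le d}$. With $z=(y-x)/\sigma$, the function $g(x)=H_\beta(z)\phi_\sigma(y-x)$ has gradient $\sigma^{-1}H_\beta^+(z)\phi_\sigma(y-x)$. So (\ref{stein}) gives
\begin{equation}\label{cond}
\E\big[q(y-\sigma Z)H_\beta^+(Z)-\sigma b(y-\sigma Z)H_\beta(Z)\,\big|\,Y=y\big]=0.
\end{equation}
Expand the expression in brackets as
\[
q(y)H_\beta^+(Z)+\sigma\sum_{|\alpha|\le|\beta|+k+1}c_{\beta\alpha}(y)H_\alpha(Z).
\]
The $c_{\beta\alpha}$ are vector polynomials of degree at most $k$, whose coefficients are bounded by $(2d)^C$ uniformly in $\sigma\le1$. Define $A(y)\bar v=\rho=(\rho_\beta)_{|\beta|\le k}$ by
\[
\rho_\beta=q(y)\big(\sqrt{\beta_i+1}\,v_{\beta+e_i}\big)_{i\le d}+\sigma\sum_{|\alpha|\le|\beta|+k+1}c_{\beta\alpha}(y)v_\alpha.
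\]
Then (\ref{cond}) says that $A\bar m=0$.

Let $y\in G_t$. Multiplying $\rho_\beta$ by $q(y)^{-1}$ shows that
\begin{equation}\label{low}
|v_\alpha|\le(dt)^C\big(|\rho|+\sigma|\bar v|\big),\qquad1\le|\alpha|\le k+1.
\end{equation}
Gaussian integration by parts gives
\[
c_{00}(y)=\E\big[\sigma^{-1}q(y-\sigma Z)Z-b(y-\sigma Z)\big]=\E\,\ell(y-\sigma Z),
\]
so $|c_{00}(y)-\ell(y)|\le(dt)^C\sigma$. The equation for $\beta=0$ can be written as
\[
v^{(1)}/\sigma+s=q^{-1}\Big(\rho_0/\sigma+\ell-c_{00}-\sum_{1\le|\alpha|\le k+1}c_{0\alpha}v_\alpha\Big).
\]
Inserting (\ref{low}) proves (\ref{point}).
\end{proof}

\begin{theo}\label{score}
Let $X$ be any Pearson r.v.\ of order $k$, let $t\ge2$, and let $\sigma\le(dt)^{-C}$ with $C=C(k)$ large enough. Run the procedure with $\eta=\sigma^4$ and any list of rules that contains the polynomial rules of radius $t$. Then $f\le4F$ on $G_t$. Moreover, on the event {\rm(\ref{solved})}, which has probability at least $1-\sigma^4$,
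\begin{equation}\label{scorebound}
\E\big[|\hs-s|(X);X\in G_t\big]+\E\big[|\hs-\nabla\log F|(Y);Y\in G_t\big]\le(dt)^C\sigma.
\end{equation}
In particular, for $0<\eps<1$, the score can be estimated on $G_t$ with $L^1(P)$ error $\eps$ and confidence $1-\eps$ at cost $(dt/\eps)^{C}$.
\end{theo}

\begin{proof}
Let $x\in G_t$. The matrix $q$ is $(dt)^C$-Lipschitz on the unit ball about $x$. Hence there is $\varrho=(dt)^{-C}$ such that $\|q^{-1}\|\le2t$ and $|s|\le1/\varrho$ within distance $\varrho$ of $x$. By (\ref{line}), for $\sigma$ as stated,
\[
F(x)\ge e^{-1}f(x)\,\PP(\sigma|Z|\le\varrho)\ge f(x)/4.
\]
Apply (\ref{point}) with $v=h(y)$ and with $v=m(y)$. Both $\E|\bar h(Y)|^2$ and $\E|\bar m(Y)|^2$ are at most $5N$, so Lemma \ref{relation} gives
\[
\E\big[|\hs-s|(Y)+|\nabla\log F-s|(Y);Y\in G_t\big]\le(dt)^C(\sqrt\eta/\sigma+\sigma).
\]
Together with $f\le4F$, this proves (\ref{scorebound}). For the last assertion use only the polynomial rules. There are at most $(2d)^C$ of them, and $h(y)$ is evaluated by repeating the recorded updates at the point $y$.
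\end{proof}

\section{Estimation of the Support}\label{sec3}

A jump of the density at the boundary leaves no trace in $s$. We detect it with one more rule, which checks that the estimated density ratios along rays conserve mass under a small dilation. If $\hs$ stayed moderate across a jump, these ratios would predict mass outside $J$. By convexity no ray re-enters $J$, so such errors cannot cancel.

In the next theorem it is essential that $\delta$ does not depend on $\xi$. Here $B(x,\delta)$ is the closed ball.

\begin{theo}\label{support}
Let $X$ be Pearson of order $k$ and satisfy {\rm(R1)} and {\rm(R2)}. Let $t\ge\kappa$, and let a point $x_0\in J_t$ be given. There is $\delta\ge(dt)^{-C}$, depending only on $d,t,k,r$, with the following property. For $0<\xi\le1/2$ put $T=2\max\{t,(18/\xi)^r\}$. At cost $(dt/\xi)^C$ one can construct a field $\hs$ with $|\hs|\le(dt/\xi)^C$ and a set $\hJ$ such that, with probability at least $1-\xi$,
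\begin{itemize}
\item[\rm(a)] $\E\big[|\hs-s|(X);X\in J_T\big]\le\xi$,
\item[\rm(b)] $\PP\big(X\in J_t\setminus\hJ\big)\le\xi$,
\item[\rm(c)] $\PP\big(X\in\hJ,\ B(X,\delta)\not\subset J_T\big)\le\xi$.
\end{itemize}
\end{theo}

\begin{proof}
By (R2), $|s|\le M:=(dt)^C$ on $J_{2t}$. Put
\[
\tau=\frac1{16t^2(d+M)},\qquad\delta=\frac\tau{4t},\qquad\nu=\lceil\sigma^{-3}\rceil,\qquad\theta=\frac\tau\nu,\qquad\lambda=1+\theta,
\]
where $\sigma$ will be chosen last. Let $\Lambda y=x_0+\lambda(y-x_0)$ and $y_j=\Lambda^jy$. Since $1+\tau\le\lambda^\nu\le1+2\tau$,
\begin{equation}\label{ray}
|y_j-y|\le4t\tau,\qquad|y_j-x_0|\le4t\qquad\text{for }|y|\le t,\ 0\le j\le\nu.
\end{equation}

\emph{The additional rule.} Given $h$, let $\hs=-h^{(1)}/\sigma$ and $a(y)=d+(y-x_0)\cdot\hs(y)$. Define
\[
\hJ=\Big\{y:|y|\le t,\ \theta\sum_{j=0}^{\nu-1}|a(y_j)|\le\frac12\Big\},\qquad
L_j(y)=\prod_{i=j}^{\nu-1}\big(1+\theta a(y_i)\big).
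\]
Thus $L_\nu=1$, and $1/2\le L_j\le2$ on $\hJ$. For a Borel set $S\subset\hJ$ put
\[
\omega_S(z)=\frac1\nu\sum_{j=0}^{\nu-1}(\one_SL_{j+1})(\Lambda^{-j}z).
\]
This function takes values in $[0,2]$ and vanishes for $|z-x_0|>4t$. Let $\psi_*[h]$ be given by
\[
\psi_*[h]^{(1)}(z)=\omega_{\hJ}(z)(z-x_0)/(8t),
\]
with all other coordinates zero.

Run the procedure with $\eta=\sigma^4$, the rule $\psi_*$ and the polynomial rules of radius $T^r$. From now on $\hs$ and $\hJ$ refer to its output, and we work on the event (\ref{solved}). Since $J_T\subset G_{T^r}$, Theorem \ref{score} shows that $f\le4F$ on $J_T$ and
\begin{equation}\label{onJT}
\E\big[|\hs-s|(X);X\in J_T\big]+\E\big[|\hs-\nabla\log F|(Y);Y\in J_T\big]\le(dT)^C\sigma.
\end{equation}

\emph{The interior is retained.} Let $y\in J_t$. By (\ref{ray}) and (\ref{line}), $y_j\in J_{2t}\subset J_T$ and $f(y)\le ef(y_j)$. Since $\tau(d+4tM)\le1/4$,
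\[
\theta\sum_{j<\nu}|a(y_j)|\le\frac14+4t\theta\sum_{j<\nu}|\hs-s|(y_j).
\]
Markov's inequality and the substitutions $z=y_j$ give
\begin{equation}\label{kept}
\PP(X\in J_t\setminus\hJ)\le16et\tau\,\E\big[|\hs-s|(X);X\in J_T\big]\le(dT)^C\sigma.
\end{equation}

\emph{Conservation of mass.} For $S\subset\hJ$ put
\[
\Phi_j(S)=\int_SL_j(y)\lambda^{dj}F(y_j)\d y.
\]
Substituting $z=y_j$ in $\Phi_{j+1}(S)-\Phi_j(S)$ and summing over $j$, we get
\begin{align}
\Phi_\nu(S)-\Phi_0(S)&=\nu\int\omega_S(z)\big[\lambda^dF(\Lambda z)-(1+\theta a(z))F(z)\big]\d z\notag\\
&=\tau\,\E\big[\omega_S(Y)(Y-x_0)\cdot(\nabla\log F-\hs)(Y)\big]+\nu\int\omega_SR\d z,\label{tele}
\end{align}
where $R(z)=\lambda^dF(\Lambda z)-F(z)-\theta\big(dF(z)+(z-x_0)\cdot\nabla F(z)\big)$.

The term $R(z)$ is the first-order Taylor remainder of $u\mapsto u^dF(x_0+u(z-x_0))$ between $u=1$ and $u=\lambda$. We have $\int|\nabla F|\le\sqrt d/\sigma$ and $\int\|\nabla^2F\|\le2d/\sigma^2$. Hence, for $u\ge1$, the integral over $|z-x_0|\le4t$ of the absolute second $u$-derivative is at most
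\[
d^2+8dt\sqrt d/\sigma+32dt^2/\sigma^2\le41d^2t^2/\sigma^2.
\]
The last term of (\ref{tele}) is therefore at most $41\nu\theta^2d^2t^2/\sigma^2\le41d^2t^2\sigma$ in absolute value.

For $S=\hJ$, the first term of (\ref{tele}) is at most $24t\tau\eta/\sigma$ in absolute value, by (\ref{solved}) for the rule $\psi_*$. Next take $S_1=\{y\in\hJ:y_\nu\in J_T\}$. For $y\in S_1$ every $y_j$ lies on the segment $[x_0,y_\nu]$, which is contained in $J_T$ by (R1). So $\omega_{S_1}$ vanishes outside $J_T$, and (\ref{onJT}) bounds the first term of (\ref{tele}) by $(dT)^C\sigma$. Subtracting these two cases, we obtain for $S_2=\hJ\setminus S_1$
\[
\tfrac12\PP(Y\in S_2)\le\Phi_0(S_2)\le\Phi_\nu(S_2)+(dT)^C\sigma\le\PP(Y\notin J_T)+(dT)^C\sigma.
\]
Also $\PP(Y\notin J_T)\le\PP(X\notin J_{T/2})+\PP(\sigma|Z|>1/T)$. Using $f\le4F$ on $J_T$ and (R2), we conclude that
\begin{equation}\label{shell}
\PP(X\in S_2)\le9(T/2)^{-1/r}+(dT)^C\sigma\le\xi/2+(dT)^C\sigma.
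\end{equation}
If $y\in S_1$, then $y=\lambda^{-\nu}y_\nu+(1-\lambda^{-\nu})x_0$, where $y_\nu\in J_T$, $B(x_0,1/(2t))\subset J_T$ and $1-\lambda^{-\nu}\ge\tau/2$. By convexity, $B(y,\delta)\subset J_T$.

Now choose $\sigma=\xi(dT)^{-C}$ with $C$ large. Then (\ref{onJT}), (\ref{kept}) and (\ref{shell}) give (a), (b) and (c).

\emph{Cost.} The value $\psi_*[h](z)$ depends on $h$ only through $h(\Lambda^jz)$, $|j|\le\nu$. To evaluate the output at $z$, it therefore suffices to tabulate the $i$-th iterate at the points $\Lambda^jz$, $|j|\le(n_0-i)\nu$, for $i=0,1,\dots$ in turn. This table has polynomial size. Membership in $\hJ$ takes $\nu$ such evaluations. Finally, $|\hs|\le n_0\eta/\sigma$.
\end{proof}

\section{Estimation of the Distribution}\label{sec4}

\subsection{Continuous Case}

\begin{theo}\label{main}
Let $X$ be a $(\kappa,r)$-regular Pearson r.v.\ of order $k$, and let $0<\eps<1$. There is an estimator $\hP$ of $P$, using only $k,r,\kappa,\eps$ and a random sample from $X$, which has cost $(d\kappa/\eps)^{C(k,r)}$ and satisfies
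\[
\E\,\TV(\hP,P)\le\eps.
\]
\end{theo}

\noindent
Here $\hP$ is the law, given the data, of the output of a sampling algorithm. Any number of independent draws from it can be made without further data. The algorithm is a random walk started at an observation (cf.\ \cite{KV}), with the acceptance rule of Peters and de With \cite{PW}.

\begin{proof}
Put $\zeta=(\eps/10)^2$ and $t=\max\{\kappa,\zeta^{-r}\}$. Set aside two observations $x_0,x_1$. Each lies in $J_t$ with probability at least $1-\zeta$. Apply Theorem \ref{support} with $x_0$, with $2t$ in place of $t$, and with a value of $\xi$ to be chosen last. Condition on $x_0\in J_t$ and on an output satisfying (a)--(c). Let $M=(dt)^C$ bound $|s|$ on $J_{2t}$. Decreasing $\delta$ if necessary, we may assume $\delta\le1/(4t)$ and $\delta M\le1$.

Let $V$ have independent coordinates, each with density proportional to $(1-dv^2/\delta^2)_+^2$. Its density $\varphi$ is symmetric and $C^1$, and
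\[
|V|\le\delta,\qquad\varphi\le(\sqrt d/\delta)^d,\qquad\int\nabla\varphi\nabla\varphi\tr/\varphi=10d\delta^{-2}I.
\]
Write $c_-=\max\{-c,0\}$. For a vector field $\gamma$ put
\[
\varpi_\gamma(x,x+v)=\exp\Big(-\int_0^1\big[v\cdot\gamma(x+uv)\big]_-\d u\Big).
\]
The estimated walk proposes $y=x+V$ and accepts with probability $\one_{\hJ}(y)\varpi_{\hs}(x,y)$. The factor $\varpi_{\hs}$ is the probability that a Poisson process on $[0,1]$, with the above integrand as intensity, has no points. It is thus simulated exactly by thinning a Poisson process of polynomial rate. Let $\hP$ be the law of the walk started at $x_1+V$, after a Poisson number of steps with mean $U$. The value of $U$ is fixed in Step 3.

\emph{Step 1: comparison with a reversible walk.} Put
\[
\Omega=J_{2t}\cup\{x\in\hJ:B(x,\delta)\subset J_T\},\qquad\pi=P(\,\cdot\,|\,\Omega).
\]
Then $P(\Omega)\ge1-\zeta$ and $P(\Omega\triangle\hJ)\le2\xi$. Since $T\ge4t$, we have $B(x,\delta)\subset J_T$ for all $x\in\Omega$. Let $K$ be the kernel on $\Omega$ with the same proposal and acceptance probability $\one_\Omega(y)\varpi_s(x,y)$. By (\ref{line}), on segments in $J_T$,
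\begin{equation}\label{balance}
f(x)\varpi_s(x,y)=f(y)\varpi_s(y,x)\le f(y).
\end{equation}
In particular, $K$ is reversible with respect to $\pi$.

Differentiating $u\mapsto\varpi_s(x,x+uv)\varpi_{\hs}(x+uv,x+v)$ and using (\ref{balance}), we get for $x\in\Omega$ and $|v|\le\delta$
\[
f(x)\,|\varpi_{\hs}-\varpi_s|(x,x+v)\le\delta\int_0^1\big(f|\hs-s|\big)(x+uv)\d u.
\]
By (a), the integral of this over $\Omega$ is at most $\xi$. By (\ref{balance}) again,
\[
\int_\Omega f(x)\varpi_s(x,x+v)\one_{\Omega\triangle\hJ}(x+v)\d x\le2\xi.
\]
So, from a state with law $\pi$, one step of the two walks can be coupled with failure probability at most $6\xi$.

On $\{x_1\in J_t\}$, the starting point $x_1+V$ has a subprobability density at most $ef\one_{J_{2t}}$, by (\ref{line}). Since $\pi K=\pi$,
\begin{equation}\label{dom}
\PP(x_1\in J_t,\ \text{the $K$-walk is in $S$})\le e\,\pi(S)
\end{equation}
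at every step and for every $S$. Hence the probability that $x_1\in J_t$ and the two walks separate during the run is at most $6eU\xi$.

\emph{Step 2: a variance bound.} For bounded $g$ on $\Omega$, extended by zero, put
\[
\mathcal E(g)=\frac12\iint(g(y)-g(x))^2K(x,{\rm d}y)\pi({\rm d}x),\qquad
\Gamma(x)=\E\big(g(x+V)-g(x)\big)^2.
\]
Proposals from $J_t$ are accepted with probability at least $1/e$, so $\int_{J_t}\Gamma\d\pi\le2e\mathcal E(g)$. The function $g_*(x)=\E g(x+V)$ is $C^1$, with
\[
\nabla g_*(x)=-\int\big(g(x+v)-g(x)\big)\nabla\varphi(v)\d v.
\]
By the Cauchy--Schwarz inequality, $(g-g_*)^2\le\Gamma$ and $|\nabla g_*|^2\le10d\delta^{-2}\Gamma$. Applying (R3) to $g_*$ gives
\[
\inf_c\int(g-c)^2w\d\pi\le Q\,\mathcal E(g),\qquad Q=2e\big(2+20dt^r\delta^{-2}\big).
\]
Suppose $g\ge0$ and $\int g^2\d\pi=1$. Since $\int w\d\pi\ge1-\zeta$, the minimizing $c$ satisfies $0\le c\le\sqrt2$. The bound $\TV(g^2\pi,\pi)^2\le1-(\int g\d\pi)^2$ then gives
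\begin{equation}\label{var}
\TV(g^2\pi,\pi)^2\le\Var_\pi g\le Q\,\mathcal E(g)+\int(1-w)g^2\d\pi+2\zeta.
\end{equation}

\emph{Step 3: the walk forgets $x_1$.} Fix $x_1\in J_t$. Let $p_u$ be the $\pi$-density of the $K$-walk after a Poisson number of steps with mean $u$. The convex set $J_{2t}$ has volume at most $(4t)^d$ and probability at least $1/2$, and $\log f$ varies on it by at most $4tM$. Consequently
\[
\log p_0\le D:=d\log(4t\sqrt d/\delta)+4tM+1.
\]
We have $\partial_up_u=(K-I)p_u$. Reversibility and the inequality $(a-a')\log(a/a')\ge4(\sqrt a-\sqrt{a'})^2$ give
\[
\frac{\rm d}{{\rm d}u}\int p_u\log p_u\d\pi\le-4\mathcal E(\sqrt{p_u}),\qquad\text{so}\qquad\int_0^U\mathcal E(\sqrt{p_u})\d u\le D/4.
\]
(To handle zeros of $p_u$, apply this to $p_u+c$ and let $c\downarrow0$.)

The distance $\TV(p_u\pi,\pi)$ is nonincreasing in $u$. Average (\ref{var}), with $g=\sqrt{p_u}$, over $u\in[0,U]$ and over $x_1$. By (\ref{dom}), with $U=QD/\zeta$,
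\[
\E\big[\TV(p_U\pi,\pi)^2;x_1\in J_t\big]\le\frac{QD}{4U}+e\zeta+2\zeta\le5\zeta.
\]

The number $U$ is at most $(d\kappa/\eps)^C$ and does not depend on $\xi$. We may therefore take $\xi=\zeta/(6eU)$. Five further errors remain, each at most $\zeta$: the events $x_0\notin J_t$ and $x_1\notin J_t$, failure of (a)--(c), separation of the walks, and $\TV(\pi,P)$. Thus
\[
\E\,\TV(\hP,P)\le\sqrt{5\zeta}+5\zeta\le\eps.
\]
The bound on the cost follows from Theorem \ref{support}.
\end{proof}

\subsection{Discrete Case}

Let $X$ take values in $\Z^d$, with probability mass function $p$. Suppose that (\ref{stein}) holds for all finitely supported $g$, with $\nabla g(x)$ replaced by $(g(x+e_j)-g(x))_{j\le d}$.

Put $e_0=0$, let $W$ be uniform on $\{e_0,\dots,e_d\}$ and independent of $X$, and let $Y=X+W$. Let $K$ be the Gibbs kernel that draws $Y$ given $X$ and then redraws $X$ given $Y$. Denote the columns of $q$ by $q_j$, put $c=b+\sum_jq_j$, and let $\widetilde q(y)$ have columns $q_j(y-e_j)+c(y)$. Define $\widetilde G_t$ like $G_t$, with $\widetilde q$ in place of $q$.

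\begin{theo}
Let $0<\eps<1$, $t\ge2$ and an integer $U\ge1$ be given. Suppose that $\E\,\TV(K^U(X,\cdot),P)\le\eps$ and $\PP(Y\notin\widetilde G_t)\le\eps/U$. Then there is an estimator of cost $(dtU/\eps)^{C(k)}$ with $\E\,\TV(\hP,P)\le3\eps$.
\end{theo}

\begin{proof}
The choice $g=\one_{\{y\}}$ gives $\sum_{j\ge1}q_j(y-e_j)p(y-e_j)=c(y)p(y)$. Since $m_j(y)=p(y-e_j)/\sum_{i=0}^dp(y-e_i)$, this says that $\widetilde q(Y)m(Y)=c(Y)$. By Lemmas \ref{boost} and \ref{relation}, with probability at least $1-\eta$,
\[
\E\big[|h-m|(Y);Y\in\widetilde G_t\big]\le(dt)^C\sqrt\eta.
\]
Project $h(y)$ onto the simplex $\{v\ge0:\sum_jv_j\le1\}$, which does not increase its distance to $m(y)$. Use it in place of $m$ in $K$, and let $\hP$ be the law after $U$ steps from a fresh observation. The exact chain is stationary, so each step can be coupled with failure probability at most $\eps/U+(dt)^C\sqrt\eta$. It remains to take $\eta=(\eps/U)^2(dt)^{-C}$ with $C$ large.
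\end{proof}

\section{Examples and the Role of Convexity}\label{sec5}

\subsection{Regular Distributions}

\begin{lem}\label{logconcave}
Let $X$ be Pearson of order $k$, with a log-concave density, mean $\mu$ and covariance $\Sigma$. Let $\kappa_0\ge2$ bound $|\mu|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. Suppose that $r\ge3$ and that $\|q^{-1}\|\le t^r$ on $J_t$ for all $t\ge\kappa_0$. Then $X$ is $((d\kappa_0)^C,r)$-regular.
\end{lem}

\begin{proof}
(R1) is clear. A log-concave density on $\R$ with variance $v$ is at most $v^{-1/2}$ and gives mass at least $1/e$ to each side of its mean \cite{LV}. Applied to the marginals, this shows that $J$ contains the open ball about $\mu$ of radius $\varrho=1/(e\sqrt{\kappa_0})$. So, for $0<u<1$, the set $S=u\mu+(1-u)J$ is at distance at least $u\varrho$ from $\R^d\setminus J$. By log-concavity and two applications of Jensen's inequality,
\[
P(S)\ge(1-u)^d\,\E\big[(f(\mu)/f(X))^u\big]\ge(1-u)^de^{u(\log f(\mu)-\E\log f(X))}\ge1-du.
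\]
Hence $\PP(X\notin J_t)\le(d/\varrho+\E|X|)/t$, which gives (R2).

The Poincar\'e constant of a log-concave r.v.\ $X'$ is at most an absolute constant times $\E|X'-\E X'|^2$ \cite{Bo}. Applied to $X$ conditioned on $J_t$, this gives (R3) with $w=\one_{J_t}$.
\end{proof}

Regularity does not depend on knowing the right coordinates. Suppose that the coefficients of an affine map and of its inverse are bounded by $\kappa_0$. For $t\ge(d\kappa\kappa_0)^C$, the set $J_t$ of the image law lies between the images of $J_{\sqrt t}$ and $J_{t^2}$, and the normalized $q^{-1}$ changes by a polynomial factor. So the image of a $(\kappa,r)$-regular law is $((d\kappa\kappa_0)^C,3r)$-regular. Each example below may therefore be observed through such an unknown map.

\begin{exam}
Every continuous law of the quadratic subfamily is regular for some $(\kappa,r)$. Indeed, $J$ is an interval and $1/q=O(t^2)$ on $J_t$. The mean is finite, and near a finite endpoint $f=O(\operatorname{dist}^{a-1})$ for some $a>0$. This gives (R1) and (R2). For (R3), extend $g$ from $J_t$ by constants and apply the bound $\Var g(X)\le\E[q(X)g'(X)^2]$, where $q$ is scaled so that $b=x-\mu$ (see \cite[Section 1]{Af}).
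\end{exam}

\begin{exam}
The Dirichlet law with parameters in $[a,\kappa_0]$, $0<a\le1$, satisfies (\ref{stein}) with $q\propto\operatorname{diag}(x)-xx\tr$. Its density may be unbounded. The inverse of this matrix has entries $\one_{\{i=j\}}/x_i+1/(1-\sum_lx_l)$, which gives the bound on $q^{-1}$.

Write $X_i=\gamma_i/\sum_{j=0}^d\gamma_j$ with independent gamma variables, and let $u=t^{1/3}$. The event that all $\gamma_j\in[1/u,u]$ fails with probability at most $(d+1)(2u^{-a}+\kappa_0/u)$, and it implies $X\in J_t$ once $u\ge2d^{3/2}$. Given this event, $(\gamma_j)$ has Poincar\'e constant at most $u$, by the preceding argument and tensorization, and $X$ is a $2u$-Lipschitz function of it. Let $w(x)$ be the probability of the event given $X=x$. Then (R1)--(R3) hold with $r=6/a$ and $\kappa=(2d(1+\kappa_0))^C$.
\end{exam}

\begin{exam}
Let $S=\operatorname{diag}(S_1,\dots,S_l)$ range over the block-diagonal symmetric matrices with any given block sizes. Let $\Psi$ be a convex polynomial of fixed degree and let $a_i,a_i'\ge0$. Consider probability densities proportional to
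\[
e^{-\Psi(S)}\prod_i(\det S_i)^{a_i}\ \text{ on }\{S\succ0\},
\]
or to
\[
e^{-\Psi(S)}\prod_i(\det S_i)^{a_i}\det(I-S_i)^{a_i'}\ \text{ on }\{0\prec S\prec I\}.
\]
Take $q(S)B=SB+BS$ in the first case and $q(S)B=SB(I-S)+(I-S)BS$ in the second. Then $q\nabla\log f$ is polynomial. At almost every boundary point the normal is $vv\tr$, with $Sv=0$ or (in the second case) $Sv=v$, and $q(S)$ annihilates it. Integration by parts gives (\ref{stein}).

The least eigenvalue of $q(S)$ is at least the distance from $S$ to the boundary. By Lemma \ref{logconcave}, these laws are regular with $r=3$. Here $\kappa$ is polynomial in $d$ and in a common bound for the parameters, the mean, the covariance and its inverse. The class contains the log-concave Wishart and matrix beta laws, the uniform law on a matrix interval, and normal laws truncated to a positive definite cone. The boundary has degree at least $\sqrt d$, and the block sizes need not be known.
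\end{exam}

\subsection{A Nonconvex Support}

The estimator of Theorem \ref{main} uses two observations directly. Apart from these, it needs only polynomially many expectations $\E g(X)$ with $|g|\le1$, each to inverse polynomial accuracy; to see this, integrate out $Z$ in $c_j(h)$ and rescale. This is the statistical query model \cite{Ke}. We show that no such procedure works under (R2) and (R3) alone. Hiding a moment-matching law by a random rotation is a device of \cite{DKS}.

Let $n\ge3$ and $d=n^2$, and identify $\R^d$ with the $n\times n$ matrices. Let $P_I$ be the standard normal law conditioned on $\{\det>0\}$, and let $P_O$ be its image under an orthogonal map $O$ of $\R^d$.

\begin{theo}\label{lower}
\begin{itemize}
\item[\rm(a)] Each $P_O$ is Pearson of order $2$ and satisfies {\rm(R2)} and {\rm(R3)} with $r=3$ and $\kappa=d^C$. Its moments of order less than $\sqrt d$ are those of the standard normal law.
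\item[\rm(b)] Let $O$ have the Haar distribution. Suppose that a procedure sees $j$ observations from $P_O$ and adaptively asks for at most $n^{n/4}$ expectations of functions bounded by $1$. Then the questions can be answered with errors at most $n^{-n/4}$ in such a way that its output satisfies
\[
\PP\big(\TV(\hP,P_O)\le1/5\big)\le26\cdot2^jn^{-n/4}.
\]
\end{itemize}
\end{theo}

\begin{proof}
(a) A rotation changes the normalization of $q$ by at most a factor $d^C$, so it suffices to treat $O=I$. Take $q(x)B=Bx\tr$. This annihilates $\nabla\det x$ on $\{\det x=0\}$, and $q\nabla\log f=-xx\tr$, so (\ref{stein}) holds. The least singular value of $q(x)$ equals that of $x$, which is the distance from $x$ to $\{\det=0\}$. This gives the bound on $q^{-1}$.

Write $X=\Theta S$, where $S=(X\tr X)^{1/2}$ and $\Theta$ is Haar on $SO(n)$ and independent of $S$. Let $f'$ be the subprobability density of $X'=\Theta(S+I/t)$ on the event $\{|X|\le\sqrt t\}$. It is supported in $J_t$. In these polar coordinates Lebesgue measure has density proportional to $\prod_{i<l}(\lambda_i+\lambda_l)$, where the $\lambda_i$ are the eigenvalues of $S$. So the map $X\mapsto X'$ has Jacobian at least $1$, and
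\[
f'\le e^{\upsilon}f,\qquad\upsilon=\sqrt{n/t}+n/(2t^2).
\]
Put $w=e^{-\upsilon}f'/f$. Then $0\le w\le\one_{J_t}$ and $\E w(X)\ge1-\upsilon-d/t\ge1-t^{-1/3}$ for $t\ge d^C$. This also completes (R2).

The matrix $S$ has the law of $(Z\tr Z)^{1/2}$ for a standard normal matrix $Z$, and this is a $\sqrt2$-Lipschitz function of $Z$ \cite{AY}. By the Bakry--\'Emery criterion, both the normal law conditioned on a ball and the Haar law on $SO(n)$ have Poincar\'e constant at most $4$. The law proportional to $wf$ is a $C\sqrt t$-Lipschitz image of their product, and (R3) follows.

The density of $P_I$ relative to the normal law is $1+\chi$, with $\chi=\operatorname{sgn}\det$. A monomial of degree less than $n$ omits some row, and $\chi$ is odd in that row. This proves the claim on moments.

(b) Put $\chi_O=\chi\circ O^{-1}$. The function $\chi$ is homogeneous of degree $0$, and by the same parity argument its spherical harmonic expansion contains only degrees $l\ge n$. The spaces of harmonics have nondecreasing dimensions. That of degree $n$ contains the $\binom dn\ge n^n$ multilinear monomials. Schur's orthogonality relations, applied to $\chi$ and to the radial average of $g$, therefore give
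\begin{equation}\label{schur}
\E_O\big(\E_Z[\chi_O(Z)g(Z)]\big)^2\le n^{-n}\qquad\text{for }|g|\le1.
\end{equation}

Answer each question with its standard normal expectation whenever this is within the allowed error. Fix the $j$ observations and the randomness of the procedure, and consider the run in which every answer is the normal one. Its questions and its output $\hP$ do not depend on $O$. By (\ref{schur}), the set of $O$ for which one of these answers is not allowed has Haar measure at most $n^{n/4}n^{n/2}n^{-n}=n^{-n/4}$.

Next, $\TV(P_O,P_{O'})=(1-\E_Z[\chi_O\chi_{O'}])/2$. If both laws are within $1/5$ of $\hP$, then $\E_Z[\chi_O\chi_{O'}]\ge1/5$. By (\ref{schur}) with $g=\chi_{O'}$, the set of $O$ with $\TV(\hP,P_O)\le1/5$ has measure at most $25n^{-n}$.

Outside these two sets the procedure fails. Finally, the joint law of $O$ and the observations is at most $2^j$ times the product of the Haar law and $j$ normal laws, which gives the stated bound.
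\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Af} Afendras, G. (2011). Moment-based inference for Pearson's quadratic $q$ subfamily of distributions. arXiv:1104.0040.
\bibitem{AGR} Anderson, J., Goyal, N. and Rademacher, L. (2013). Efficient learning of simplices. \emph{COLT}; arXiv:1211.2227.
\bibitem{AY} Araki, H. and Yamagami, S. (1981). An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} {\bf81}, 89--96.
\bibitem{BOZ} Bakry, D., Orevkov, S. and Zani, M. (2021). Orthogonal polynomials and diffusion operators. \emph{Ann. Fac. Sci. Toulouse Math.} {\bf30}.
\bibitem{Bo} Bobkov, S.G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} {\bf27}, 1903--1921.
\bibitem{DKS} Diakonikolas, I., Kane, D.M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
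\bibitem{EFGPS} Ebner, B., Fischer, A., Gaunt, R.E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.
\bibitem{FJK} Frieze, A., Jerrum, M. and Kannan, R. (1996). Learning linear transformations. \emph{FOCS}.
\bibitem{HKRR} H\'ebert-Johnson, U., Kim, M.P., Reingold, O. and Rothblum, G.N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}.
\bibitem{Hy} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} {\bf6}, 695--709.
\bibitem{KS} Kalai, A.T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}.
\bibitem{Ke} Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} {\bf45}, 983--1006.
\bibitem{KV} Koehler, F. and Vuong, T.-D. (2024). Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. \emph{ICLR}.
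\bibitem{LP} Lasserre, J.-B. and Putinar, M. (2014). Reconstruction of algebraic-exponential data from moments. arXiv:1401.6831.
\bibitem{LMZ} Lee, J.H., Mehrotra, A. and Zampetakis, M. (2024). Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. \emph{FOCS}; arXiv:2410.01656.
\bibitem{LV} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} {\bf30}, 307--358.
\bibitem{PRSLMR} Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A. and Risteski, A. (2023). Provable benefits of score matching. arXiv:2306.01993.
\bibitem{PW} Peters, E.A.J.F. and de With, G. (2012). Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E} {\bf85}, 026703.
\bibitem{TTV} Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}.
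\bibitem{VW} V\'ari-Kakas, A. and Wiedmer, M. (2026). A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.
\bibitem{Vi} Vincent, P. (2011). A connection between score matching and denoising autoencoders. \emph{Neural Comput.} {\bf23}, 1661--1674.
\end{thebibliography}

\end{document}
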